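\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{On the Minimum Entropy of Weighted Sums of Independent Log-Concave Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note shows that a weighted sum of independent real random variables with log-concave densities has at least the entropy of a
gamma variable with the same variance and an explicit shape parameter. When the shape exceeds two, the sum also has at most the
Fisher information of that gamma variable. It follows from the main result, Theorem \ref{main}, that among log-concave laws on the
line the exponential is the worst case in the entropic central limit theorem for every number of summands.

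For a random variable $X$ with density $f$ on $\mathbf{R}$, the entropy and the Fisher information are
$$H(X)=-\int f\log f,\qquad I(X)=\int \frac{f'^2}{f},$$
with $I(X)=\infty$ unless $f$ is absolutely continuous on $\mathbf{R}$. The relative entropy of $X$ with respect to the normal law of
the same mean and variance is
$$D(X)=\tfrac12\log\{2\pi e\,\Var(X)\}-H(X).$$
We call $X$ {\it log-concave} if $f=e^{-V}$ with $V:\mathbf{R}\to(-\infty,\infty]$ convex. The gamma law with density
$x^{N-1}e^{-x}/\Gamma(N)$, $x>0$, is denoted by ${\rm Gam}(N,1)$. For this law $D$ equals
$$\Delta(N)=\tfrac12\log(2\pi eN)-\log\Gamma(N)+(N-1)\psi(N)-N,\qquad \psi=\Gamma'/\Gamma .$$
Throughout, $\xi,\xi_1,\xi_2,\ldots$ are independent standard exponential variables, and ``increasing'' and ``decreasing'' are meant in
the weak sense.

Karlin and Rinott (1981) compared the entropies of weighted sums $\sum a_iX_i$ whose i.i.d.\ terms are convolutions of gamma variables.
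Yu (2008) proved their conjecture that $H(\sum a_iX_i)$ is Schur convex in the weights for any i.i.d.\ log-concave $X_i$. This
identifies the weights of a given total that minimize the entropy when the law of the $X_i$ is fixed. We ask what happens when the law
may vary as well.

\begin{theorem}
\label{main}
Let $X_1,\ldots,X_n$ be independent log-concave real random variables, not necessarily identically distributed, and let
$S=\sum_{i=1}^n a_iX_i$, where the $a_i$ are real and not all zero. Put
$$v_i=a_i^2\,\Var(X_i),\qquad N=\frac{(\sum_i v_i)^2}{\sum_i v_i^2}\in[1,n].$$
Let $Y$ be a gamma variable with shape parameter $N$ and the same variance as $S$. Then
\begin{equation}
\label{ent}
H(S)\geq H(Y),\quad\mbox{that is,}\quad D(S)\leq\Delta(N).
\end{equation}
If $N>2$, then also
\begin{equation}
\label{fish}
I(S)\leq I(Y)=\frac{N}{(N-2)\,\Var(S)}.
\end{equation}
\end{theorem}

Equality holds when the $X_i$ are i.i.d.\ exponential and the weights are equal, so the bounds cannot be improved at any integer $N$ in
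their range. In particular we have the following.

\begin{corollary}
\label{coro1}
Let $X_1,\ldots,X_n$ be i.i.d.\ and log-concave with variance one. Then
$$H\Big(\sum_{i=1}^n X_i\Big)\geq H\Big(\sum_{i=1}^n \xi_i\Big)\quad (n\geq1),\qquad
I\Big(\sum_{i=1}^n X_i\Big)\leq I\Big(\sum_{i=1}^n \xi_i\Big)=\frac1{n-2}\quad (n\geq3).$$
Moreover, $H(\sum a_iX_i)\geq H(\sum\xi_i/n)$ for all real weights with $\sum a_i=1$.
\end{corollary}

The last assertion combines the first with Corollary 1 of Yu (2008), which gives $H(\sum a_iX_i)\geq H(\sum X_i/n)$. Thus the minimum
over weights and log-concave laws together is attained within the class studied by Karlin and Rinott.

The standard bounds $0\leq N^{-1}+N^{-2}/2+N^{-3}/6-\psi'(N)\leq N^{-5}/30$, inserted in $\Delta'(N)=1/(2N)-1+(N-1)\psi'(N)$ and
integrated from infinity, show that for $N\geq1$
$$\Delta'(N)\leq-\frac1{3N^2}-\frac1{6N^3},\qquad 0\leq \Delta(N)-\frac1{3N}-\frac1{12N^2}\leq\frac1{90N^3}.$$
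Hence $N\Delta(N)$ decreases from $\frac12\log(2\pi/e)$ to $1/3$, and Theorem \ref{main} gives the next corollary.

\begin{corollary}
\label{coro2}
If $X_1,\ldots,X_n$ are independent and log-concave with variance one, and $\sum a_i^2=1$, then $S=\sum a_iX_i$ satisfies
$$D(S)\leq \frac12\log\Big(\frac{2\pi}{e}\Big)\sum_{i=1}^n a_i^4,\qquad \frac1{I(S)}\geq 1-2\sum_{i=1}^n a_i^4 .$$
The constants $\frac12\log(2\pi/e)$ and $2$ are the best ones valid for all $n$.
\end{corollary}

The second inequality reverses the Cram\'er--Rao bound $1/I(S)\leq1$. It does not require any summand to have finite Fisher
information.

Log-concavity cannot be dropped from Theorem \ref{main}. In the example of Yu (2008), $X_i\sim{\rm Gam}(1/n,1)$, the sum $\sum X_i$ is
exponential, so $D=\Delta(1)>\Delta(n)$ for $n\geq2$. The condition $N>2$ is needed for a finite bound on $I(S)$, because
$I(\xi_1+\xi_2)=\infty$. For unequal $v_i$ we do not claim that (\ref{ent}) is attained, and we leave open whether
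$\sum\sqrt{v_i}\,\xi_i$ is then the exact minimizer.

The closest earlier result is that of Melbourne et al.\ (2023), who proved the case $n=1$ of (\ref{ent}) by rearrangement, localization
and series expansions. A recent preprint (OpenAI 2026) extends that case to all dimensions. Applied to a sum, these results give only
$D(S)\leq\Delta(1)$. Bounds of order $1/n$ in the entropic central limit theorem of Barron (1986) were found by Artstein et al.\ (2004)
and by Johnson and Barron (2004) under a Poincar\'e inequality. The latter paper also treats Fisher information, with a constant that
involves the Fisher information of a summand. Bobkov et al.\ (2013, 2014) obtained asymptotic expansions for a fixed law. For
log-concave vectors in $\mathbf{R}^d$, Maitre (2026), improving on Eldan et al.\ (2020), proved the bound $Cd/n$ with a universal
constant $C$. To our knowledge the sharp bound was not known for any $n\geq2$, even on the line. Our argument is one-dimensional. It uses
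none of these results, so it also gives a new proof for $n=1$.

The main tool, as in Yu (2008), is the {\it convex order}: $U\leq_{cx}W$ means that $E\phi(U)\leq E\phi(W)$ for all convex $\phi$. Two
different laws with the same variance are never comparable in this order, so we apply it to Stein kernels instead of the summands
themselves. If $X$ is log-concave with mean zero and density $f=e^{-V}$, its {\it Stein kernel} is defined in the interior of the support
by
$$\tau(x)=\frac1{f(x)}\int_x^\infty yf(y)\dd y .$$
It is positive and continuous, and $E\tau(X)=\Var(X)$. For $X=\xi-1$ one finds $\tau(X)=\xi$. Lemma \ref{lem1} says that this case is
extreme.

\begin{lemma}
\label{lem1}
If $X$ is log-concave with mean zero and variance $v$, then $\tau(X)\leq_{cx}v\xi$.
\end{lemma}
{\bf Proof.}
Let $F$ be the distribution function of $X$, and put $\Lambda=-\log(1-F)$, $\lambda=\Lambda'$ and $m(x)=E(X-x\mid X>x)$. Log-concavity
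makes the hazard rate $\lambda$ increasing and the mean residual life $m$ decreasing (Barlow and Proschan 1975). The function
$\tau(x)\lambda(x)=E(X\mid X>x)$ has derivative $\lambda m$ and tends to zero at the left end of the support. Hence
$$\frac{\tau(x)}{\Lambda(x)}=\frac1{\lambda(x)}\cdot\frac1{\Lambda(x)}\int_{-\infty}^x m\dd\Lambda ,$$
and both factors on the right are decreasing. The same applies to $-X$. With $h=\tau\circ F^{-1}$ on $(0,1)$, we conclude that
\begin{equation}
\label{mono}
\frac{h(p)}{-\log(1-p)}\ \mbox{ is decreasing},\qquad \frac{h(p)}{-\log p}\ \mbox{ is increasing}.
\end{equation}

Fix $t>0$ and $\theta>1$, and let $(p_1,p_2)$ be a component of the open set $\{h>t\}$. Any $p$ in this component with $h(p)>\theta t$
satisfies
$$1-p<(1-p_1)^\theta,\qquad p<p_2^\theta .$$
Indeed, the first inequality is trivial if $p_1=0$, and otherwise follows from $h(p_1)=t$ and (\ref{mono}). The second is proved in the
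same way. The set of such $p$ therefore has measure at most
$$\{p_2^\theta+(1-p_1)^\theta-1\}_+\leq (p_2-p_1)^\theta,$$
where the inequality holds because $(1,\,p_2-p_1)$ majorizes $(p_2,\,1-p_1)$ and $x^\theta$ is convex. Summing over the components gives
$$\Pr\{\tau(X)>\theta t\}\leq[\Pr\{\tau(X)>t\}]^\theta .$$
So $[\Pr\{\tau(X)>t\}]^{1/t}$ decreases in $t$, and $\Pr\{\tau(X)>t\}-e^{-t/v}$ changes sign at most once, from $+$ to $-$. Since
$\tau(X)$ and $v\xi$ have equal means, the integral of this difference over every $(c,\infty)$, $c\geq 0$, is nonpositive. This is
equivalent to $\tau(X)\leq_{cx}v\xi$. \qed

\medskip
To justify integrations by parts we call $X$ {\it regular} if it has mean zero and $V$ is smooth on $\mathbf{R}$, with $c\leq V''\leq C$
for some positive constants $c$ and $C$. In this case
$$\tau(x)f(x)=\Cov(X,1_{X>x}),\qquad f(x)=\Cov(V'(X),1_{X>x}).$$
Because $V'(x)-cx$ and $Cx-V'(x)$ are increasing, we get $1/C\leq\tau\leq1/c$. Also $\tau'=\tau V'-x$, so $\tau'$ and $\tau''$ grow at
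most polynomially. Finally, $(\tau f)'=-xf$ gives Stein's identity
\begin{equation}
\label{stein}
E\{X\phi(X)\}=E\{\tau(X)\phi'(X)\}
\end{equation}
for locally Lipschitz $\phi$ whose derivative grows at most polynomially.

Lemma \ref{lem2} bounds the derivative of the Stein kernel in terms of the distribution of the kernel.

\begin{lemma}
\label{lem2}
If $X$ is regular and $\chi$ is a nonnegative $C^1$ function on $(0,\infty)$, then
$$E\{\tau'(X)^2\chi'(\tau(X))\}\leq E\chi(\tau(X)).$$
\end{lemma}
{\bf Proof.}
Differentiating $\tau'=\tau V'-x$ yields
\begin{equation}
\label{bochner}
\tau\tau''-x\tau'=\tau'^2-\tau+\tau^2V''\geq\tau'^2-\tau .
\end{equation}
Put $k(t)=\chi(t)/t\geq0$ and use (\ref{stein}) with $\phi=\tau'k(\tau)$. With $\tau$ and its derivatives evaluated at $X$,
\begin{align*}
0&=E\{(\tau\tau''-X\tau')k(\tau)+\tau\tau'^2k'(\tau)\}\\
 &\geq E[\tau'^2\{k(\tau)+\tau k'(\tau)\}-\tau k(\tau)]\\
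 &=E\{\tau'^2\chi'(\tau)-\chi(\tau)\}. \qed
\end{align*}

In Lemmas \ref{lem3} and \ref{lem4}, $X_1,\ldots,X_n$ are independent and regular with variances $v_i$, and the weights are absorbed into
the $X_i$. We write $\tau_i$ and $\tau_i'$ for the Stein kernel of $X_i$ and its derivative, both evaluated at $X_i$, and set
$$S=\sum_i X_i,\qquad T=\sum_i\tau_i,\qquad R=\sum_i\tau_i\tau_i' .$$
Lemma \ref{lem3} bounds $I(S)$ and $H(S)$ in terms of $T$ and $R$. The entropy bound contains a free function $\eta$, which will be
chosen so that nothing is lost for gamma variables.

\begin{lemma}
\label{lem3}
We have
\begin{equation}
\label{Ibound}
I(S)\leq E(T^{-1}+R^2T^{-4}).
\end{equation}
For every smooth positive function $\eta$ on $(0,\infty)$,
\begin{equation}
\label{Hbound}
2H(S)\geq\log(2\pi e)+1-E\left[T\eta(T)^2-2\log\{T\eta(T)\}+\eta'(T)^2R^2\right].
\end{equation}
\end{lemma}
{\bf Proof.}
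Let $L=\sum_i\tau_i\,\partial/\partial x_i$, so that $LS=T$ and $LT=R$. By (\ref{stein}), $E(SU)=E(LU)$ for locally Lipschitz functions
$U$ of $(X_1,\ldots,X_n)$ whose gradients grow at most polynomially. Note that $T$ takes values in a compact subset of $(0,\infty)$. Put
$$Z=\eta(T)S-\eta'(T)R .$$
The choices $U=\eta(T)^2S$ and $U=\eta(T)\phi(S)$ give, respectively,
\begin{align}
\label{Z2}
EZ^2&=E\{T\eta(T)^2+\eta'(T)^2R^2\},\\
\label{Zphi}
E\{Z\phi(S)\}&=E\{T\eta(T)\phi'(S)\},
\end{align}
the latter for every Lipschitz $\phi$. Let $f_S$ and $F_S$ be the density and the distribution function of $S$. When $\eta(t)=1/t$,
(\ref{Zphi}) says that $E(Z\mid S)=-f_S'(S)/f_S(S)$. Hence $I(S)\leq EZ^2$, which is (\ref{Ibound}).

For general $\eta$, take $\phi=\Phi^{-1}\circ F_S$, where $\Phi$ is the standard normal distribution function. Then $\phi$ is smooth and
increasing, $\phi(S)$ is standard normal, and
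$$2H(S)=\log(2\pi e)-2E\log\phi'(S).$$
Identity (\ref{Zphi}) holds for this $\phi$: truncate $\phi$ at $\pm j$ and let $j\to\infty$, using convergence in $L^2$ on the left and
monotone convergence on the right. By the inequalities of Jensen and Cauchy--Schwarz,
$$2E\log\{T\eta(T)\phi'(S)\}\leq 2\log E\{Z\phi(S)\}\leq\log EZ^2\leq EZ^2-1 .$$
Together with (\ref{Z2}) this proves (\ref{Hbound}). \qed

\medskip
For standard exponential summands, $R=T$ and $T$ is a gamma variable. Lemma \ref{lem4} gives conditions under which expectations like
those above are bounded by their gamma values.

\begin{lemma}
\label{lem4}
Suppose that $\sum v_i=\sum v_i^2=N$, and let $Y\sim{\rm Gam}(N,1)$. Let $A$ and $b$ be smooth functions on $(0,\infty)$ such that
\begin{itemize}
\item[{\rm (i)}] $b$ is nonnegative and decreasing;
\item[{\rm (ii)}] $A''+(tb)'\geq0$;
\item[{\rm (iii)}] $A''+(tb)'+b-Nb'$ is decreasing;
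\item[{\rm (iv)}] $|A(t)|+tb(t)\leq C(t^{-\beta}+t)$ for some $C$ and some $0<\beta<N$.
\end{itemize}
Then
$$E\{A(T)+b(T)R^2/T\}\leq E\{A(Y)+Yb(Y)\}.$$
\end{lemma}
{\bf Proof.}
Choose $B$ with $B''=b$. Since $\beta<N\leq n$, condition (iv) makes all the expectations below finite. For $n=1$ it also makes
$B(0)=B(0+)$ finite.

By the Cauchy--Schwarz inequality, $R^2/T\leq\sum_i\tau_i\tau_i'^2$. Condition on the $X_j$, $j\neq i$, which fixes $T_i=T-\tau_i$, and
apply Lemma \ref{lem2} to $X_i$ with
$$\chi(s)=\int_0^s r\,b(r+T_i)\dd r=sB'(s+T_i)-B(s+T_i)+B(T_i).$$
Here $\chi'(\tau_i)=\tau_ib(T)$. Summing over $i$ we obtain
\begin{equation}
\label{step1}
E\{A(T)+b(T)R^2/T\}\leq E\Psi(\tau_1,\ldots,\tau_n),
\end{equation}
where, with $t=\sum s_i$,
$$\Psi(s_1,\ldots,s_n)=A(t)+tB'(t)-\sum_{i=1}^n\{B(t)-B(t-s_i)\}.$$
By (i) and (ii),
$$\frac{\partial^2\Psi}{\partial s_j^2}=A''(t)+(tb)'(t)+\sum_{i\neq j}\{b(t-s_i)-b(t)\}\geq0 .$$
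Thus $\Psi$ is convex in each variable. The $\tau_i$ are independent, so Lemma \ref{lem1} allows us to replace them by $v_i\xi_i$, one at
a time. Put $T^*=\sum v_i\xi_i$. Integration by parts in $\xi_i$ gives $E\{B(T^*)-B(T^*-v_i\xi_i)\}=v_iEB'(T^*)$. Therefore
\begin{equation}
\label{step2}
E\Psi(\tau_1,\ldots,\tau_n)\leq EK(T^*),\qquad K(t)=A(t)+(t-N)B'(t).
\end{equation}
Another integration by parts gives $EK(Y)=E\{A(Y)+Yb(Y)\}$. If the $v_i$ are equal, then $T^*$ has the law of $Y$ and we are done. In
general it remains to prove
\begin{equation}
\label{step3}
EK(T^*)\leq EK(Y).
\end{equation}

Both $T^*$ and $Y$ have mean $N$ and variance $N$. Both are infinitely divisible without drift, with L\'evy densities
$x^{-1}\sum_ie^{-x/v_i}$ and $x^{-1}Ne^{-x}$ on $(0,\infty)$. Let $(T^*_\theta)$ and $(Y_\theta)$ be independent subordinators with these
laws at time one, and put $W_\theta=T^*_\theta+Y_{1-\theta}$, $0\leq\theta\leq1$. For $c>0$, the function $\phi(t)=(c-t)_+^2$ is $C^1$
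with compact support in $[0,\infty)$, and $\phi'$ is concave. Hence
$$\kappa(x)=\frac{E\phi(W_\theta+x)-E\phi(W_\theta)}{x}=\int_0^1E\phi'(W_\theta+rx)\dd r$$
is bounded and concave in $x>0$. The formula for the generator of a subordinator gives
$$\frac{{\rm d}}{{\rm d}\theta}E\phi(W_\theta)=\int_0^\infty\kappa(x)\Big(\sum_ie^{-x/v_i}-Ne^{-x}\Big)\dd x
=E\Big\{\sum_iv_i\kappa(v_i\xi)-N\kappa(\xi)\Big\}.$$
This is nonpositive by Jensen's inequality with weights $v_i/N$, since $\sum v_i^2/N=1$. Consequently, for all $c>0$,
$$E(c-T^*)_+^2\leq E(c-Y)_+^2,\qquad E(T^*-c)_+^2\geq E(Y-c)_+^2,$$
where the second inequality follows from the first because two moments agree. The function in (iii) is $K''$, so $K'''\leq0$. By Taylor's
formula at $1$, $K(t)$ differs by a quadratic polynomial from
$$\frac12\int_0^1(c-t)_+^2\,|K'''(c)|\dd c-\frac12\int_1^\infty(t-c)_+^2\,|K'''(c)|\dd c .$$
This proves (\ref{step3}), and with (\ref{step1}) and (\ref{step2}) the lemma follows. \qed

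\medskip
We now choose $\eta$. Fix $N\geq1$, let $g$ and $G$ be the density and the distribution function of ${\rm Gam}(N,1)$, and put
\begin{equation}
\label{eta}
z(t)=\Phi^{-1}(G(t)),\qquad \eta(t)=\frac1{tz'(t)}=\frac{\Phi'(z(t))}{tg(t)} .
\end{equation}
Differentiating $t\eta g=\Phi'(z)$ gives
\begin{equation}
\label{zeq}
z=(t-N)\eta-t\eta' .
\end{equation}
Lemma \ref{lem5} shows that this choice meets the requirements of Lemma \ref{lem4}.

\begin{lemma}
\label{lem5}
For $N\geq1$ and $\eta$ as in {\rm (\ref{eta})}, the functions $A=t\eta^2-2\log(t\eta)$ and $b=t\eta'^2$ satisfy {\rm (i)--(iv)}.
\end{lemma}
{\bf Proof.}
A dot denotes $t\,{\rm d}/{\rm d}t$. Put $\delta=-\dot\eta/\eta$ and $q=\eta^{-2}$. By (\ref{zeq}), $\delta=z/\eta+N-t$. Since
$\dot z=1/\eta$,
\begin{equation}
\label{ode}
\dot q=2\delta q,\qquad \dot\delta=q-\delta(N-\delta)-t(1-\delta).
\end{equation}
Differentiating again, and then eliminating $q$, we get
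\begin{align}
\label{dd1}
\ddot\delta&=(t-N+2\delta)\dot\delta+2\delta q-t(1-\delta)\\
\label{dd2}
&=(t-N+4\delta)\dot\delta+J(t,\delta),
\end{align}
where $J(t,\delta)=2\delta^2(N-\delta)-t(1-\delta)(1-2\delta)$.

As $t\to0$, we have $z^2\sim2N\log(1/t)$ and
$$\frac z\eta=\frac{tg}{G}\cdot\frac{z\Phi(z)}{\Phi'(z)}\to-N .$$
As $t\to\infty$, we have $z^2\sim2t$ and
$$\frac z\eta=\frac{tg}{1-G}\cdot\frac{z\{1-\Phi(z)\}}{\Phi'(z)}=\{t-N+1+O(t^{-1})\}\{1-z^{-2}+O(z^{-4})\}.$$
Hence $\delta(0+)=0$ and $\delta(\infty)=1/2$. Also $\eta^2\sim(2/N)\log(1/t)$ at zero and $\eta^2\sim2/t$ at infinity. Since
$tb=\delta^2\eta^2$, condition (iv) holds with $\beta=1/2$.

We claim that
\begin{equation}
\label{range}
0<\delta<1/2,\qquad 0\leq\dot\delta\leq2\delta^2 .
\end{equation}
If $\delta\leq0$ somewhere, then $\delta$ attains a nonpositive minimum. There (\ref{dd1}) gives $\ddot\delta<0$, which is impossible. If
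$\delta\geq1/2$ somewhere, then $\delta$ attains a maximum of at least $1/2$. There $\ddot\delta>0$, by (\ref{dd1}) if $\delta\geq1$ and
by (\ref{dd2}) if $1/2\leq\delta<1$. This is impossible too, so $0<\delta<1/2$.

Next, suppose that $(t_1,t_2)$ is a component of $\{\dot\delta<0\}$. The limits and bounds for $\delta$ force $0<t_1<t_2<\infty$. Then
$\dot\delta$ vanishes at both ends, and (\ref{dd2}) gives $J(t_1,\delta(t_1))\leq0\leq J(t_2,\delta(t_2))$. But for $0<\delta<1/2$, $J$ is
strictly decreasing in $t$ and increasing in $\delta$. This contradiction shows that $\dot\delta\geq0$.

Finally, let $w=t^Ne^{-t}(\dot\delta-2\delta^2)$. By (\ref{ode}) and the asymptotics of $\eta$, $w$ tends to zero at $0$ and at
$\infty$. By (\ref{dd2}),
$$\dot w=t^Ne^{-t}\{t(3\delta-1)-2\delta^3\}.$$
The expression in braces is negative while $\delta\leq1/3$. After that it has the sign of $t-2\delta^3/(3\delta-1)$, which increases with
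$t$, because $\delta$ increases and $2x^3/(3x-1)$ decreases on $(1/3,1/2)$. So $w$ first decreases and then increases. Hence $w\leq0$, and
(\ref{range}) is proved.

Put $u=\dot\delta-\delta^2$. Then $|u|\leq\delta^2$, and (\ref{ode}) gives
\begin{equation}
\label{qu}
q=u+N\delta+t(1-\delta),\qquad \dot u=2\delta u+N(\delta^2-u)+t(u-1+3\delta-\delta^2).
\end{equation}
From $b=\delta^2/(tq)$ we find $-t^2b'=\delta(\delta-2u)/q\geq0$, which is (i). Next,
$$A'+tb=\frac{(1-\delta)^2}{q}-\frac{2(1-\delta)}{t},$$
and differentiation, with the first identity in (\ref{qu}), gives
$$\frac{t^2}2\{A''+(tb)'\}=(1-\delta)^2+\frac{(u+\delta)(u+N\delta)}{q}>0 .$$
This is (ii).

By these formulas, the function in (iii) equals $2P/t^2$, where
$$P=(1-\delta)^2+\frac Mq,\qquad M=u(u+\delta)+\tfrac12(3N+t)\delta^2 .$$
We must show that $2P-\dot P\geq0$. We have
\begin{align*}
q(2P-\dot P)&=2q(1-\delta)(1-\delta+\dot\delta)+2(1+\delta)M-\dot M,\\
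\dot M&=(2u+\delta)\dot u+u\dot\delta+(3N+t)\delta\dot\delta+\tfrac12t\delta^2 .
\end{align*}
Substituting $\dot\delta=u+\delta^2$ and (\ref{qu}) yields $q(2P-\dot P)=c_0+Nc_1+tc_2$, with
\begin{align*}
c_0&=u\{2-2\delta+3\delta^2-2\delta^3+(3-4\delta)u\},\\
c_1&=2(u-\delta^2)^2+\delta(1-\delta)(2+\delta+4\delta^2),\\
c_2&=-2u^2+4(1-3\delta+\delta^2)u+2-5\delta+\tfrac{11}2\delta^2-5\delta^3+2\delta^4 .
\end{align*}
The factor in braces in $c_0$ is positive for $|u|\leq\delta^2$, and is at most $2$ when $u\leq0$. Thus $c_0\geq-2\delta^2\geq-\delta$.
Since $c_1\geq\delta$ and $N\geq1$, we get $c_0+Nc_1\geq0$. The polynomial $c_2$ is concave in $u$. Its values at $u=\delta^2$ and
$u=-\delta^2$ are
$$(1-2\delta)(2-\delta+\tfrac{15}2\delta^2-2\delta^3)\quad\mbox{and}\quad
(1-2\delta)(2-\delta-\tfrac12\delta^2)+2\delta^3(3-2\delta),$$
and both are positive for $0<\delta<1/2$. Hence $c_2>0$, and (iii) follows. \qed

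\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Discard the terms with $a_i=0$, absorb the other weights into the $X_i$, and center. Suppose first that the $X_i$ are regular. The
assertions are invariant under a common change of scale, so we may assume that $\sum v_i=\sum v_i^2=N$. Then $Y\sim{\rm Gam}(N,1)$.

Take $\eta$ as in (\ref{eta}). By (\ref{Hbound}) and Lemmas \ref{lem4} and \ref{lem5},
$$2H(S)\geq\log(2\pi e)+2E\log\{Y\eta(Y)\}+1-E\{Y\eta(Y)^2+Y^2\eta'(Y)^2\}.$$
Since $z(Y)$ is standard normal and $t\eta=1/z'$, the first two terms on the right add up to $2H(Y)$. Now apply the identity
$E\{(Y-N)\phi(Y)\}=E\{Y\phi'(Y)\}$ to $\phi=(t-N)\eta^2$. With (\ref{zeq}) it gives
$$E\{Y\eta(Y)^2+Y^2\eta'(Y)^2\}=Ez(Y)^2=1 .$$
This proves (\ref{ent}).

If $N>2$, take $A=t^{-1}$ and $b=t^{-3}$. Then $A''+(tb)'=0$, the function in (iii) is $t^{-3}+3Nt^{-4}$, and (iv) holds with $\beta=2$.
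By (\ref{Ibound}) and Lemma \ref{lem4},
$$I(S)\leq E(Y^{-1}+Y^{-2})=\frac1{N-1}+\frac1{(N-1)(N-2)}=\frac1{N-2}=I(Y),$$
which is (\ref{fish}).

In the general case, convolve the density of each $X_i$ with the centered normal density of variance $\epsilon$, multiply by
$e^{-\epsilon x^2/2}$, normalize and center. The resulting variables are regular, with $\epsilon\leq V''\leq\epsilon+1/\epsilon$. As
$\epsilon\to0$ they converge to the $X_i$ in distribution, and their variances converge, so the values of $N$ converge as well. Relative
entropy and Fisher information are lower semicontinuous under convergence in distribution. Hence (\ref{ent}) and (\ref{fish}) pass to the
limit. \qed

\medskip
\noindent{\bf Remark.}
The kernel $\tau$ goes back to Stein (1986); see Ledoux et al.\ (2015) for its use in entropy bounds. Identity (\ref{bochner}) is the
one-dimensional form of the twice differentiated Monge--Amp\`ere equation for moment measures (Klartag 2014), whose connection with Stein
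kernels is due to Fathi (2019). In that setting Chen and Klartag (2026) proved the sharp bound $2d$ for the mean squared Hilbert--Schmidt
norm of the kernel of an isotropic log-concave vector in $\mathbf{R}^d$. For $d=1$ this is Lemma \ref{lem1} tested on the convex function
$t^2$. The proof of Lemma \ref{lem1} shows more, namely that $\tau(X)$ has an increasing failure rate average in the sense of Barlow and
Proschan (1975). In Lemma \ref{lem3}, the idea of bounding the Fisher information of a sum by means of a vector field comes from Ball et
al.\ (2003), and the variable $Z$ is of the kind familiar from integration by parts in Malliavin calculus. The use of the monotone map to
the normal law follows the transport proof of the logarithmic Sobolev inequality (Cordero-Erausquin 2002).

\end{document}
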